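# A Short Proof of the Regret Bound for Robust Optimistic Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimistic planning searches a tree of action sequences for the best worst-case return over finitely many deterministic models. Leurent, Blanco, Efimov and Maillard bounded its simple regret by counting near-optimal nodes at each depth. We prove their theorem without this count. A round that recommends a suboptimal action must select a shallow node, and no node is selected twice. The regret is therefore eventually zero, which implies both of their rates and needs no assumption on near-optimal nodes. The same inequality also leads to explicit bounds that are uniform over problems.

## 1 Introduction

In robust control, a sequence of actions is judged by its return under the least favourable of several models. Consider deterministic dynamics $T_1,\dots,T_M$, an initial state $s_0$, an action space $\mathcal A$, a reward function $r$ with values in $[0,1]$ and a discount factor $\gamma\in(0,1)$. The objective is to maximize, over $\pi\in\mathcal A^\infty$,

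$$
W(\pi)=\min_{1\le m\le M}\sum_{t=0}^{\infty}\gamma^t r(s_{m,t},\pi_t),\qquad s_{m,0}=s_0,\quad s_{m,t+1}=T_m(s_{m,t},\pi_t).
$$

Leurent et al. (2019) adapted the optimistic planner of Hren and Munos (2008) to this objective. Their Theorem 1 bounds the regret of the first action recommended after $n$ node expansions. The proof follows Hren and Munos and reappears in Leurent et al. (2020). After a lemma on the ordering and monotonicity of backed-up values, it takes four steps:

1. Relate the recommendation to the deepest node expanded so far.
2. Confine the expanded nodes to a near-optimal subtree.
3. Bound the size of that subtree level by level.
4. Invert this bound, in two cases, to estimate the depth reached.

The simplest earlier argument we know is the analysis of deterministic optimistic optimization by Munos (2011, 2014). It needs no backed-up values, but it takes the same four steps.

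We replace these steps by one inequality about a single round and the fact that a finite set of actions has a smallest positive gap. Both ingredients are classical. The inequality is the branch-and-bound error certificate, which underlies the analyses above and is explicit in Bachoc et al. (2021). The passage from approximate values to an exactly optimal first action is the idea of the planning-horizon theorems of Shapiro (1968) and Bean and Smith (1984). Action gaps are also used by Farahmand (2011) and, in tree search, by Jonsson et al. (2020). Our contribution is the observation that these two ingredients alone prove the regret theorem, with a stronger conclusion.

Section 2 gives the complete proof. Section 3 turns to uniform constants, which the original theorem does not assert but which can be read from its proof. No external result is used.

## 2 Robust optimistic planning

**Assumption 1** (Structure). *There are finitely many models, and $K=|\mathcal A|$ is finite.*

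The nodes of the look-ahead tree are the finite words $i\in\mathcal A^*$. The depth of $i$ is its length $|i|$, and $i\mathcal A^\infty$ is the set of infinite sequences that start with $i$. We write $\delta_d=\gamma^d/(1-\gamma)$.

**Definition.** The robust value, u-value and b-value of a node $i$ are

$$
v_i=\sup_{\pi\in i\mathcal A^\infty}W(\pi),\qquad
u_i=\min_{1\le m\le M}\sum_{t<|i|}\gamma^t r(s_{m,t},i_t),\qquad
b_i=u_i+\delta_{|i|},
$$

where the states $s_{m,t}$ follow the actions of $i$. The optimal robust value is $v=v_\emptyset$.

> **Algorithm 1: Deterministic Robust Optimistic Planning** (Leurent et al., 2019)
>
> Expand the root, so that the set of leaves is $\mathcal L_1=\mathcal A$. At round $n=1,2,\dots$:
>
> - **Recommend** the first action $a_n$ of a leaf $j_n\in\arg\max_{j\in\mathcal L_n}u_j$.
> - **Select** a leaf $i_n\in\arg\max_{i\in\mathcal L_n}b_i$, and replace it by its $K$ children to form $\mathcal L_{n+1}$.
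>
> Ties are broken arbitrarily. With a budget of $n$ expansions, the output is $a_n$.

**Remark 1** (On backed-up values). The original pseudocode propagates u-values from the leaves by taking maxima, and returns the action with the largest result. That result is the largest u-value of a leaf below the action, so the two descriptions agree.

The simple regret after $n$ expansions is $\mathcal R_n=v-v_{a_n}\ge0$. We bound it using the node that is about to be expanded.

**Lemma 1** (One-round bound). *For every $n\ge1$, $\mathcal R_n\le\delta_{|i_n|}$.*

*Proof.* Under each model, the rewards from time $|i|$ onwards contribute between $0$ and $\delta_{|i|}$ to the return. Taking the minimum over models gives $u_i\le W(\pi)\le b_i$ for all $\pi\in i\mathcal A^\infty$. Every infinite sequence starts with a leaf of $\mathcal L_n$, since expansions preserve this property. Hence, by the choice of $i_n$ and $j_n$,

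$$
v\;\le\;\max_{i\in\mathcal L_n}b_i\;=\;u_{i_n}+\delta_{|i_n|}\;\le\;u_{j_n}+\delta_{|i_n|}\;\le\;v_{a_n}+\delta_{|i_n|}.\tag{1}
$$

The last step holds because every continuation of $j_n$ starts with $a_n$. ∎

We keep the conventions of Leurent et al. (2019). The notation $\mathcal R_n=O(\varepsilon_n)$ means that $\mathcal R_n\le\rho\,\varepsilon_n$ for all $n\ge n_0$, for some $\rho,n_0>0$. A node $i$ is *$\epsilon$-optimal* if $v_i\ge v-\epsilon$, and $p_d(\epsilon)$ is the fraction of the $K^d$ nodes of depth $d$ that are $\epsilon$-optimal.

**Assumption 2** (Near-optimal nodes). *For some $\beta\in[0,\frac{\log K}{\log1/\gamma}]$ and $c,d_0>0$, the bound $p_d(\epsilon)\le c\epsilon^\beta$ holds whenever $\epsilon>0$ and $d\ge d_0$.*

The second sentence of the next statement is the original theorem.

**Theorem 1** (Regret bound). *Under Assumption 1 alone, $\mathcal R_n=0$ for all but finitely many $n$. In particular, under Assumption 2 and with $\kappa=K\gamma^\beta\in[1,K]$,*

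$$
\mathcal R_n=O\Big(n^{-\frac{\log1/\gamma}{\log\kappa}}\Big)\ \text{ if }\kappa>1,
\qquad
\mathcal R_n=O\Big(\gamma^{\frac{(1-\gamma)^\beta}{c}n}\Big)\ \text{ if }\kappa=1.\tag{2}
$$

*Proof.* Let $\Delta>0$ be the smallest positive number among the $K$ gaps $v-v_a$, $a\in\mathcal A$. If there is none, the regret is always zero.

Whenever $\mathcal R_n>0$, Lemma 1 gives $\delta_{|i_n|}\ge\mathcal R_n\ge\Delta$. Only finitely many nodes $i$ satisfy $\delta_{|i|}\ge\Delta$, because $\delta_d\to0$ and $\mathcal A$ is finite. No node is selected twice, so $\mathcal R_n>0$ for only finitely many $n$.

Both bounds in (2) then hold with $\rho=1$ and any $n_0$ beyond the last such round. ∎

## 3 Uniform constants

The proof of the original theorem is now complete. Its threshold $n_0$ depends on the problem, as the definition of $O(\cdot)$ permits. One may also ask for constants that depend only on $K,\gamma,\beta,c$ and $d_0$. We show that (1) yields these too, after a comment on the hypothesis.

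**Remark 2** (On the range of $\epsilon$). At each depth some node has value $v$, so $p_d(\epsilon)\ge K^{-d}$ for all $\epsilon>0$. Letting $\epsilon\to0$ shows that Assumption 2, taken literally, forces $\beta=0$ and $\kappa=K$. The original proof uses only the weaker condition

$$
p_d(\delta_d)\le c\,\delta_d^{\,\beta}\qquad\text{for all }d\ge d_0,\tag{3}
$$

which allows $\beta>0$. Our proof of Theorem 1 uses neither version, so it covers both.

**Property 1** (Explicit bounds).

*(a) If $K\ge2$, then $\mathcal R_n\le\delta_d$ for every integer $d\ge0$ and every $n\ge K^d$. Thus $\mathcal R_n=0$ whenever $n\ge K^d$ and $\delta_d<\Delta$, and for all $n\ge1$,*

$$
\mathcal R_n\le\frac{1}{\gamma(1-\gamma)}\;n^{-\frac{\log1/\gamma}{\log K}}.
$$

*(b) Assume (3), and let $C=c/(1-\gamma)^\beta$ and $N=\sum_{0\le d<d_0}K^d$. For all $n>N$,*

$$
\mathcal R_n\le\frac1{1-\gamma}\left(\frac{(\kappa-1)(n-N)}{C\kappa}\right)^{-\frac{\log1/\gamma}{\log\kappa}}\ \text{ if }\kappa>1,
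\qquad
\mathcal R_n\le\frac{\gamma^{(n-N)/C}}{1-\gamma}\ \text{ if }\kappa=1.
$$

*Proof.* The best u-value never decreases, so (1) can be applied at every earlier round. Appendix A.1 gives the full argument. ∎

Part (a) is the uniform form of (2) under the literal Assumption 2, the case $K=1$ having no regret. It still makes no use of near-optimal nodes. Part (b) is the uniform form under (3). Only this last refinement needs the count of Hren and Munos (2008), and we claim no simplification of the count itself.

## 4 Conclusion

The regret bound of robust optimistic planning follows by charging each suboptimal recommendation to the node selected in the same round. This argument needs no monotonicity of values, no deepest branch, no near-optimal subtree and no distinction between values of $\kappa$. It shows that on any fixed problem the recommended action is eventually optimal. The proportion of near-optimal nodes matters only for guarantees at a given budget, such as Property 1(b).

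## References

- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.
- J. C. Bean and R. L. Smith. Conditions for the existence of planning horizons. *Mathematics of Operations Research*, 9(3), 1984.
- A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.
- J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *European Workshop on Reinforcement Learning*, 151–164, 2008.
- A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.
- E. Leurent, Y. Blanco, D. Efimov and O.-A. Maillard. Approximate robust control of uncertain dynamical systems. arXiv:1903.00220, 2019.
- E. Leurent, D. Efimov and O.-A. Maillard. Robust-adaptive control of linear systems: beyond quadratic costs. *NeurIPS*, 2020.
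- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- R. Munos. From bandits to Monte-Carlo tree search: the optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7(1):1–129, 2014.
- J. F. Shapiro. Turnpike planning horizons for a Markovian decision model. *Management Science*, 14(5), 1968.

# Supplementary material

## A Detailed proofs

### A.1 Property 1

*Proof.* Rewards are nonnegative, so $u_{ia}\ge u_i$ for every node $i$ and action $a$. Hence $u_{j_n}$ is nondecreasing in $n$. For $1\le t\le n$, inequality (1) at round $t$ gives

$$
v-\delta_{|i_t|}\;\le\;u_{i_t}\;\le\;u_{j_t}\;\le\;u_{j_n}\;\le\;v_{a_n}.\tag{4}
$$

Thus $\mathcal R_n\le\delta_D$, where $D$ is the largest depth among the $n$ distinct nodes $i_1,\dots,i_n$.

(a) Fewer than $K^d$ nodes have depth less than $d$, so $n\ge K^d$ implies $D\ge d$ and $\mathcal R_n\le\delta_d$. A regret smaller than $\Delta$ is zero. The displayed bound follows by taking $d=\lfloor\log_K n\rfloor$.

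(b) Since $u_{i_t}\le v_{i_t}$, (4) shows that $i_t$ is $\delta_{|i_t|}$-optimal. By (3), there are at most $c\,\delta_d^{\,\beta}K^d=C\kappa^d$ such nodes at each depth $d\ge d_0>0$. Therefore

$$
n\le N+C\sum_{d=1}^{D}\kappa^d.
$$

If $\kappa=1$, this gives $D\ge(n-N)/C$. If $\kappa>1$, the sum is at most $\kappa^{D+1}/(\kappa-1)$, so

$$
D\ge\log_\kappa\frac{(\kappa-1)(n-N)}{C\kappa}.
$$

Substituting into $\mathcal R_n\le\gamma^D/(1-\gamma)$ gives the two bounds. ∎
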